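\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\toP}{\stackrel{P}{\to}}

\begin{document}
\title[A moment-free joint CLT]{A Moment-Free Joint Central Limit Theorem for Quadratic Forms and Statistics of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yin's tests for series correlation rest on a joint central limit theorem for quadratic forms with bounded fourth moments and bounded spectral norms. We replace it by necessary and sufficient conditions that assume no moments and hold for statistics of any fixed degree in arbitrary independent variables. The key fact is a rigidity property: if no single variable is influential, every limit law with tails lighter than Poisson tails is Gaussian. Consequently, a mere upper bound on the sum of squared resampling differences forces asymptotic normality, and marginal normality forces joint normality. We deduce a joint central limit theorem for quadratic forms with entries of infinite variance, and the exact tail condition under which the tests are valid for a given number of regressors.
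\end{abstract}
\maketitle

\section{Introduction}

Consider the linear regression model $\mb Y=\mb X\beta+\bs\varepsilon$ with $n$ observations and $p$ regressors. The usual checks for correlation among the errors, such as the tests of Durbin and Watson \cite{DW} and Box and Pierce \cite{BP}, are built from residual autocovariances. These are quadratic forms in the errors, so calibrating the tests requires the joint law of several quadratic forms.

Yin \cite{Yin} proposed tests that allow a general design with $p$ proportional to $n$. The main theorem of that paper (Theorem 4.1 there) concerns
\begin{equation}\label{forms}
Q_l=\sum_{i,j=1}^n a^{(l)}_{ij}\varepsilon_i^{(l)}\varepsilon_j^{(l)},\qquad \mb A_l=(a_{ij}^{(l)}),\quad l=1,\dots,q,
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(a)] The $\varepsilon_i^{(l)}$ have mean zero, variance one and uniformly bounded fourth moments.
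\item[(b)] The vectors $X_i=(\varepsilon_i^{(1)},\dots,\varepsilon_i^{(q)})$, $1\le i\le n$, are independent.
\item[(c)] The spectral norms $\|\mb A_l\|$ are bounded in $n$.
\end{itemize}
It asserts that $n^{-1/2}(Q_1,\dots,Q_q)$ is asymptotically normal if some $\Var\,Q_l$ has order $n$.

The present paper keeps only the independence assumption, and allows any fixed degree in place of degree two. Let $\Delta_iF$ be the change in a vector statistic $F$ when $X_i$ is resampled, and let $V=\sum_i|\Delta_iF|^2$. Suppose that each $\Delta_iF$ is negligible, as is automatic under (a)--(c). Theorem \ref{main} shows that asymptotic normality is equivalent to each of the following properties:
\begin{itemize}
\item the limit laws have tails lighter than Poisson tails;
\item $V$ is tight, and both $\max_i|\Delta_iF|$ and the spectral norm of the matrix of second differences vanish;
\item $V$ is asymptotically constant;
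\item $V$ is asymptotically bounded by a constant.
\end{itemize}
The theorem also shows that Yin's statement needs one more condition, which holds for identically distributed entries, and it identifies that condition exactly.

Section \ref{tests} treats the tests, Section \ref{examples} gives examples, and Section \ref{clt} contains the general results and their proofs.

\section{Tests for series correlation under heavy-tailed errors}\label{tests}

\subsection{Notation}
Let $\mb X$ be nonrandom of rank $p$, let $\mb R=\mb I-\mb X(\mb X'\mb X)^{-1}\mb X'$, and let $\mb e=\mb R\bs\varepsilon$. Under the null hypothesis the errors are i.i.d.\ from a fixed law with mean zero and finite positive variance. By scale invariance we take the variance to be one. For $\tau\ge1$, let $\mb S_\tau$ have entries $\frac12I(|i-j|=\tau)$, and put
\[
\gamma_0=\mb e'\mb e,\quad \gamma_\tau=\mb e'\mb S_\tau\mb e,\quad
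\mu_\tau=\frac{\tr\,\mb S_\tau\mb R}{n-p},\quad
\mb B_\tau=\mb R\mb S_\tau\mb R-\mu_\tau\mb R .
\]
The tests in \cite{Yin} are based on the ratios $\gamma_\tau/\gamma_0$, or equivalently on
\[
W=\frac{n-p}{\sqrt n}\Big(\frac{\gamma_\tau}{\gamma_0}-\mu_\tau\Big)_{\tau\le q}
=\frac{n-p}{\gamma_0}F,\qquad F=n^{-1/2}(\bs\varepsilon'\mb B_\tau\bs\varepsilon)_{\tau\le q}.
\]
We write $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\circ$ for the Hadamard product, and $\mb A^0$ for $\mb A$ with its diagonal set to zero.

\subsection{The exact tail condition}
\begin{thm}\label{test}
Fix $q\ge1$ and $2\le\alpha\le4$. The vector $W$ is tight with only Gaussian limit laws, for every sequence of designs with $p=O(n^{\alpha/4})$ and $\limsup p/n<1$, if and only if
\[
\lim_{x\to\infty}x^\alpha P(|\varepsilon_1|>x)=0\quad(\alpha<4),\qquad\qquad \E\varepsilon_1^4<\infty\quad(\alpha=4).
\]
For $\alpha<4$ the limit is then $N(0,\mb I_q)$. For $\alpha=4$ the Prokhorov distance between the law of $W$ and $N(0,\bs\Gamma_n)$ tends to zero, where
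\[
n(\bs\Gamma_n)_{\tau\kappa}=2\,\tr\,\mb B_\tau\mb B_\kappa+(\E\varepsilon_1^4-3)\,\tr(\mb B_\tau\circ\mb B_\kappa).
\]
\end{thm}

\begin{proof}
The off-diagonal part of $\gamma_0$ has variance $O(n)$, and its diagonal part obeys the weak law of large numbers with bounded weights. Hence $\gamma_0/(n-p)\toP1$, and we may study $F$ instead of $W$.

Write $\mb B_\tau=(b_{ij})$. It has trace zero and norm at most $2$. Since $|\tr\,\mb S_\tau\mb R|\le p$, each term in
\[
\mb B_\tau-\mb S_\tau=-(\mb I-\mb R)\mb S_\tau-\mb R\mb S_\tau(\mb I-\mb R)-\mu_\tau\mb R
\]
has nuclear norm at most $p$. Thus $\sum_i|b_{ii}|\le3p$ and $\|\mb B_\tau-\mb S_\tau\|_{\rm F}^2\le9p$.

\emph{Sufficiency.} For bounded errors, Corollary \ref{yin} applies both to the $\mb B_\tau$ and to the $\mb B^0_\tau$. The normalized forms are bounded in $L^4$ by Lemma \ref{four}, so means and covariances pass to the limit. For general errors, truncate at level $M$ and standardize. The resulting change in the off-diagonal part of $F$ tends to zero in $L^2$ as $M\to\infty$, uniformly in $n$. The same holds for the diagonal part if $\E\varepsilon_1^4<\infty$. This settles $\alpha=4$.

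For $\alpha<4$, the covariance matrix of the off-diagonal part tends to $\mb I_q$. Split each $\varepsilon_i^2$ at $\sqrt n$ in the diagonal part $n^{-1/2}\sum_i b_{ii}(\varepsilon_i^2-1)$. The variance of the lower piece and the $L^1$ norm of the centered upper piece are at most
\[
6pn^{-1}\E\varepsilon_1^4I(\varepsilon_1^2\le\sqrt n)
\quad\text{and}\quad 6pn^{-1/2}\E\varepsilon_1^2I(\varepsilon_1^2>\sqrt n).
\]
The two expectations are $o(n^{1-\alpha/4})$ and $o(n^{1/2-\alpha/4})$, so the diagonal part vanishes.

\emph{Necessity.} Take $p=\lfloor n^{\alpha/4}/4\rfloor$, and let regressor $j$ be the indicator of $\{2j-1,2j\}$. For $\tau=1$ and $i\le2p$,
\[
b_{ii}=-\frac14+\frac{p}{4(n-p)}\le-\frac16 .
\]
Replacing $\varepsilon_i$ by an independent copy $\varepsilon_i^*$ changes $\sqrt nF_1$ by
\[
b_{ii}(\varepsilon_i^2-\varepsilon_i^{*2})+2(\varepsilon_i-\varepsilon_i^*)(\mb B_1^0\bs\varepsilon)_i .
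\]
Hence $F_1$ is negligible, and condition (iii) of Theorem \ref{main} holds. The squares of the second terms are uniformly integrable, so their sum is $O_P(n)$ and their maximum is $o_P(n)$. Therefore
\[
\max_{i\le2p}|\varepsilon_i^2-\varepsilon_i^{*2}|=o_P(\sqrt n),\qquad
\sum_{i\le2p}(\varepsilon_i^2-\varepsilon_i^{*2})^2=O_P(n).
\]
The first relation gives $pP(\varepsilon_1^2>\sqrt n)\to0$, which is the claim for $\alpha<4$. For $\alpha=4$, the second relation and the strong law give $\E\varepsilon_1^4<\infty$.
\end{proof}

\subsection{Discussion of the statistics}
A finite variance suffices for every design with $p=O(\sqrt n)$. Whenever the condition with $\alpha<4$ holds, the portmanteau statistic $|W|^2$ converges to $\chi^2_q$, and no estimate of the kurtosis is needed. When $p$ is proportional to $n$, the fourth moment cannot be dropped without restricting the design.

\section{Examples}\label{examples}

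\subsection{Bounded fourth moments are not sufficient}\label{counter}
Take $q=1$ and $\mb A_1=\mb I$. Let the $\varepsilon_j$ be independent and symmetric, with $\varepsilon_j^2=\sqrt j$ with probability $1/(2j)$. Otherwise let $\varepsilon_j^2$ equal the constant in $(0,1]$ that makes the variance one. Then $\E\varepsilon_j^4\to3/2$, so (a)--(c) hold and $\Var\,Q_1\sim n/2$. However,
\[
\sum_{j\le n}P(\varepsilon_j^2>\sqrt n/2)\to\log2 .
\]
By Corollary \ref{yin}, $n^{-1/2}Q_1$ is not asymptotically normal. The truncation step in \cite{Yin} uses $\sup_j nP(|\varepsilon_j|\ge\delta n^{1/4})\to0$. This follows from uniform integrability of the fourth powers, but not from (a).

\subsection{Sharpness of the rigidity property}
A sum of $n$ independent Bernoulli$(1/n)$ variables has negligible summands and a Poisson limit $Z$, for which $\|Z\|_r\asymp r/\log r$. So the threshold \eqref{light} below is sharp. For independent random signs $X_i$, the statistics $X_1$ and ${\rm sign}(\sum_iX_i)$ have bounded non-Gaussian limits. The first has degree one and the second is negligible. Thus rigidity needs both negligibility and bounded degree.

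\section{A general joint CLT without moment assumptions}\label{clt}

\subsection{A brief review of earlier results}
For sums of negligible independent variables the theory is classical \cite{GK}. In particular, Raikov's theorem relates normality to concentration of the sum of squares. It is also classical that an infinitely divisible law with tails lighter than Poisson tails is Gaussian \cite[Section 26]{Sato}. Theorem \ref{main} extends these facts to all degrees.

For quadratic forms, sufficient conditions go back at least to Whittle \cite{Wh}. De Jong \cite{dJ87,dJ90} proved a fourth moment criterion for degenerate statistics of a single order, with a converse under additional integrability. Multivariate and quantitative results under fourth moments can be found in \cite{DP,PS,Do}.

The closest characterizations we know are the following two. Bhattacharya, Das, Mukherjee and Mukherjee \cite{BDMM} treat adjacency matrices with i.i.d.\ entries of finite variance. Herry, Malicet and Poly \cite{HMP} treat polynomials of bounded degree in variables drawn from finitely many fixed laws with all moments finite. Both papers describe all limit laws in their settings. We concentrate on Gaussian limits, but allow arbitrary kernels and arbitrary triangular arrays.

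Several of our conditions have Gaussian ancestors. On a fixed Wiener chaos, normality is equivalent to concentration of the squared gradient \cite{NO} and to smallness of the Hessian \cite{Ch,NPR}, and marginal normality implies joint normality \cite{PT}. On the uniform cube, lower tail bounds for polynomials with small influences appear in \cite{DFKO}. Those settings are hypercontractive, whereas general arrays are not.

\subsection{Assumptions and results}
Fix $d$ and $q$. For each $n$, let $X=(X_1,\dots,X_n)$ have independent coordinates with values in Polish spaces. All laws and functions may depend on $n$, which we usually suppress. A statistic $F=f(X)\in\mathbb R^q$ has \emph{degree at most $d$} if
\[
F=\sum_{|S|\le d}h_S(X_S),\qquad X_S=(X_i)_{i\in S},
\]
for measurable functions $h_S$. Under (b), any rescaling of \eqref{forms} has degree at most two.

Let $X^*$ be an independent copy of $X$, and obtain $X^B$ from $X$ by replacing $X_i$ with $X_i^*$ for $i\in B$. Set
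\[
\Delta_SF=\sum_{B\subset S}(-1)^{|B|}f(X^B),\qquad V_k(F)=\sum_{|S|=k}|\Delta_SF|^2,\qquad V(F)=V_1(F).
\]
For scalar $G$, let $\mb H(G)$ be the symmetric matrix with zero diagonal and off-diagonal entries $\Delta_{\{i,j\}}G$.

We call $F$ \emph{negligible} if $\max_iP(|\Delta_iF|>\eta)\to0$ for every $\eta>0$. We call it \emph{asymptotically normal} if, for some nonrandom $c_n$, the sequence $F-c_n$ is tight and all its limit laws are Gaussian, possibly degenerate. A random vector $Z$, or its law, is \emph{light} if
\begin{equation}\label{light}
\liminf_{r\to\infty}\frac{\log r}{r}\,\|Z\|_r=0,\qquad \|Z\|_r=(\E|Z|^r)^{1/r}.
\end{equation}

\begin{thm}\label{main}
Let $F=(F_1,\dots,F_q)'$ have degree at most $d$. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ is negligible and asymptotically normal.
\item[(ii)] $F$ is negligible and, for some nonrandom $c_n$, the sequence $F-c_n$ is tight with only light limit laws.
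\item[(iii)] $V(F)$ is tight, $\max_i|\Delta_iF|\toP0$, and $\|\mb H(F_l)\|\toP0$ for each $l$.
\item[(iv)] $V(F)-v_n\toP0$ for some bounded nonrandom sequence $v_n$.
\item[(v)] $F$ is negligible and $P(V(F)>K)\to0$ for some constant $K$.
\end{itemize}
Under these conditions, let $m_n$ be a vector of coordinatewise medians. Then $F-m_n\Rightarrow N(0,\bs\Sigma)$ if and only if
\begin{equation}\label{cov}
\sum_{1\le|S|\le d}(-1)^{|S|+1}2^{-|S|}(\Delta_SF)(\Delta_SF)'\toP\bs\Sigma .
\end{equation}
\end{thm}

Condition (iii) can be checked one coordinate at a time, which gives the following.

\begin{cor}\label{joint}
A negligible vector of bounded degree is asymptotically normal as soon as each of its coordinates is.
\end{cor}

For a quadratic form $Q=\bs\varepsilon'\mb A\bs\varepsilon$ we may take $\mb A$ symmetric. With $\delta_i=\varepsilon_i-\varepsilon_i^*$ and $\mb D={\rm diag}(\delta_i)$,
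\begin{equation}\label{diff}
\Delta_iQ=a_{ii}(\varepsilon_i^2-\varepsilon_i^{*2})+2\delta_i(\mb A^0\bs\varepsilon)_i,\qquad \mb H(Q)=2\mb D\mb A^0\mb D .
\end{equation}

\begin{cor}\label{yin}
Under {\rm(a)--(c)}, $n^{-1/2}(Q_1,\dots,Q_q)$ is asymptotically normal if and only if
\begin{equation}\label{lind}
\sum_{i=1}^nP\big(|a_{ii}^{(l)}|(\varepsilon_i^{(l)})^2>\eta\sqrt n\big)\to0\quad\text{for all $l$ and all $\eta>0$}.
\end{equation}
\end{cor}

The next result allows infinite variance. Sample autocovariances in that situation were studied in \cite{DR}; here the matrices have no special structure.

\begin{cor}\label{dan}
Assume {\rm(b)}. For each $l$, let the $\varepsilon_i^{(l)}$ have a fixed common nondegenerate law with mean zero, in the domain of attraction of the normal law. Let $\mb A_l\ne0$ be symmetric with zero diagonal, and suppose $\|\mb A_l\|/\|\mb A_l\|_{\rm F}=O(n^{-\gamma})$ for some $\gamma>0$. Then $(Q_l/\E|Q_l|)_{l\le q}$ is asymptotically normal, and each coordinate converges to $N(0,\pi/2)$.
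\end{cor}

Finally, negligibility can be removed at the price of conditioning on a few variables.

\begin{cor}\label{tree}
Let $F$ have degree at most $d$ and converge to a light law, and let $k_n\to\infty$ arbitrarily slowly. One can reveal at most $k_n$ of the $X_i$, each index chosen from the values already seen, so that the Prokhorov distance from the conditional law of $F$ to the set of Gaussian laws tends to zero in probability.
\end{cor}

\subsection{Proof of Theorem \ref{main}}
The proof has four steps. Step 1 reduces the problem to statistics with bounded moments, and Step 2 collects moment inequalities. Step 3 is the core: it shows that large first or second differences produce tails at least as heavy as Poisson tails. Step 4 proves the equivalences.

Let $\E_i$ integrate out $X_i$, and put $L_S=\prod_{i\in S}(1-\E_i)$. For integrable $G$, write $G=\sum_TG_T$ for the Hoeffding decomposition and $G^{(k)}=\sum_{|T|=k}G_T$. Then
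\[
L_SG=\E[\Delta_SG\mid X]=\sum_{T\supset S}G_T .
\]
If $G$ has degree at most $d$, then $\Delta_SG=0$ and $G_S=0$ for $|S|>d$. Let $[x]_M$ denote $x$ clipped to $[-M,M]$. In this subsection $C$ depends only on $d$, and $C_r$ only on $d$ and $r$.

We use three published inequalities.
\begin{itemize}
\item[(F1)] A polynomial $\psi$ of degree at most $2d$ in independent random signs satisfies $\|\psi\|_r\le C_r\|\psi\|_2$ and $P(|\psi|\ge\|\psi\|_2/2)\ge1/C$ \cite[Chapter 9]{OD}.
\item[(F2)] For $1<r<\infty$ and any function $G$ of $X$, $\|\sum_{k\le d}G^{(k)}\|_r\le C_r\|G\|_r$ \cite{Bo,Kw10}.
\item[(F3)] For $r\ge2$ and any bounded function $G$ of $X$, $\|G-\E G\|_r\le C\sqrt r\,\|V(G)^{1/2}\|_r$ \cite[Theorem 2]{BBLM}.
\end{itemize}

\subsubsection{Step 1: Truncation}

\begin{lemma}\label{prob}
Let $G=g(X)$ be scalar of degree at most $d$.
\begin{itemize}
\item[(1)] If $G$ is tight, so is each $V_k(G)$. If $G\toP0$, then $V_k(G)\toP0$.
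\item[(2)] If $G$ has median zero, then for odd $r$ and all $K,M>0$,
\[
\E[G]_M^{2r}\le C_r\big(K^r+M^{2r}P(V(G)>K)\big).
\]
\end{itemize}
In particular, if $V(G)$ is tight, or tends to zero in probability, then the same holds for $G$ minus its median.
\end{lemma}

\begin{proof}
Let $\theta$ be a vector of independent random signs. Let $X(\theta)$ have $i$th coordinate $X_i$ if $\theta_i=1$ and $X_i^*$ otherwise. Then $(X(\theta),X(-\theta))$ has the law of $(X,X^*)$. Given $(X,X^*)$, write
\[
g(X(\theta))=\sum_{|T|\le d}c_T\theta^T,\qquad \theta^T=\prod_{i\in T}\theta_i,\qquad s^2=\sum_{T\ne\emptyset}c_T^2 .
\]
Evaluated at $(X(\theta),X(-\theta))$, the statistic $V_k$ is a polynomial in $\theta$ of degree at most $2d$ with mean $4^k\sum_T\binom{|T|}kc_T^2$. This mean is at most $Cs^2$, and is at least $4s^2$ when $k=1$. By (F1),
\begin{equation}\label{pz}
P(s>2t)\le CP(|G|>t),\qquad P(s^2>K)\le CP(V(G)>K).
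\end{equation}
The first bound and the conditional Markov inequality prove (1).

Let $\tilde\theta$ be an independent copy of $\theta$, and put $U=[g(X(\theta))]_M$ and $\tilde U=[g(X(\tilde\theta))]_M$. Every bounded $\Psi=\psi(X)$ satisfies
\[
\E\big(\psi(X(\theta))-\psi(X(\tilde\theta))\big)^2=2\sum_T(1-2^{-|T|})\E\Psi_T^2\ge\Var\,\Psi .
\]
Since $U^r$ has median zero, this and H\"older's inequality give
\[
\E U^{2r}\le2\Var(U^r)\le2\E(U^r-\tilde U^r)^2\le4r^2\|U-\tilde U\|_{2r}^2\|U\|_{2r}^{2r-2}.
\]
Thus $\|U\|_{2r}\le2r\|U-\tilde U\|_{2r}$. By (F1), $\E(U-\tilde U)^{2r}\le C_rK^r+(2M)^{2r}P(s^2>K)$. Now \eqref{pz} proves (2). The last assertion follows by taking $r=1$.
\end{proof}

Call a scalar sequence of degree at most $d$ \emph{regular} if each term is bounded and $\sup_n\|G\|_r<\infty$ for every $r$.

\begin{lemma}\label{trunc}
Let $G$ have degree at most $d$ and converge in law to a variable $Z$ with all moments finite. There is a regular $\tilde G$ with $G-\tilde G\toP0$.
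\end{lemma}

\begin{proof}
By a diagonal argument, choose $M=M_n\to\infty$ so slowly that $U=u(X)=[G]_M$ is bounded in every $L^r$. Put $\tilde G=\sum_{k\le d}U^{(k)}$, which is regular by (F2).

Assign the indices independently and uniformly to blocks $B_0,\dots,B_d$, and set
\[
D=\sum_{J\subset\{0,\dots,d\}}(-1)^{|J|}u\big(X^{\bigcup_{a\in J}B_a}\big).
\]
The same sum with $g$ in place of $u$ is zero, because a set of size at most $d$ misses some block. Hence
\[
\E D^2\le CM^2P(|G|>M)\le CM^{-2}\E U^4\to0 .
\]
Given $X$ and the blocks, the mean of $D$ is the sum of the $U_T$ over those $T$ that meet every block. Each $T$ with $|T|>d$ does so with probability at least $(d+1)^{-d-1}$. Therefore $\E(U-\tilde G)^2\le C\E D^2\to0$. Also $P(U\ne G)\to0$.
\end{proof}

By Lemma \ref{prob}, $V_k(G-\tilde G)\toP0$, and so $V_k(G)-V_k(\tilde G)\toP0$. Negligibility and condition (iii) therefore pass between $G$ and $\tilde G$ in both directions. Moreover $\|\tilde G\|_r\to\|Z\|_r$ for every $r$.

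\subsubsection{Step 2: Moment inequalities}
The next lemma uses polynomial interpolation, a device familiar from decoupling theory \cite{Kw87}. It is essential that its constant does not depend on $r$.

\begin{lemma}\label{interp}
Let $G=g(X)$ be bounded, of degree at most $d$, with values in a separable Banach space with norm $|\cdot|$. For $r\ge1$, $1\le k\le d$ and $\theta\in\{-1,1\}^n$,
\begin{equation}\label{signs}
\Big\|\sum_{|S|=k}\theta^S\Delta_SG\Big\|_r\le C\|G\|_r,\qquad \|G^{(k)}\|_r\le C\|G\|_r,
\end{equation}
and
\begin{equation}\label{max}
\Big\|\max_{|S|=k}|L_SG|\Big\|_r\le C\|G\|_r .
\end{equation}
In a Hilbert space, for $r\ge2$,
\begin{equation}\label{square}
\Big\|\Big(\sum_{|S|=k}|L_SG|^2\Big)^{1/2}\Big\|_r\le\|V_k(G)^{1/2}\|_r\le C\|G\|_r .
\end{equation}
\end{lemma}

\begin{proof}
Form a random set $B$ by including each $i$ independently, with probability $s$ if $\theta_i=1$ and probability $t$ otherwise. Averaging $g(X^B)=\sum_{S\subset B}(-1)^{|S|}\Delta_SG$ over $B$ gives
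\[
\Pi(s,t)=\sum_{|S|\le d}(-1)^{|S|}s^{|S^+|}t^{|S^-|}\Delta_SG,\qquad S^\pm=\{i\in S:\theta_i=\pm1\}.
\]
Each $g(X^B)$ has the law of $G$, so $\|\Pi(s,t)\|_r\le\|G\|_r$ on $[0,1]^2$. The coefficients of $\Pi$ are fixed linear combinations of its values on a fixed grid, so they have norm at most $C\|G\|_r$. The first sum in \eqref{signs} is a signed sum of $k+1$ coefficients. The second bound follows in the same way from $\E[\Pi(t,t)\mid X]=\sum_k(1-t)^kG^{(k)}$.

Now take $\theta$ random and let $R=\sum_{|S|=k}\theta^S\Delta_SG$. Then $\max_S|\Delta_SG|\le\E_\theta|R|$, and in a Hilbert space $V_k(G)=\E_\theta|R|^2$. Jensen's inequality gives \eqref{max} and \eqref{square}.
\end{proof}

The following is a form of the hypercontractive inequality for global functions \cite{KLLM,KLM}. We include a proof for general spaces.

\begin{lemma}\label{four}
If $G$ is scalar, bounded and of degree at most $d$, then
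\[
\E G^4\le C(\E|G|)^4+C\sum_{S\ne\emptyset}\E(L_SG)^4 .
\]
\end{lemma}

\begin{proof}
For a fixed vector $a$ and a centered random vector $b$ in a Hilbert space, expansion gives
\[
\E|a+b/3|^4\le|a|^4+\tfrac{10}9|a|^2\E|b|^2+\tfrac2{81}\E|b|^4\le(\E|a+b|^2)^2+\E|b|^4 .
\]
Let $\mathcal T=\prod_i(\E_i+L_i/3)$. We claim that every bounded Hilbert-valued $U$ satisfies
\[
\E|\mathcal TU|^4\le\sum_S\E\big(\E[|L_SU|^2\mid X_S]\big)^2 .
\]
Use induction on $n$, and apply the first display in the variable $X_n$. For the first resulting term, apply the induction hypothesis to $U$ viewed as a function of $X_1,\dots,X_{n-1}$ with values in the $L^2$ space over $X_n$. For the second, apply it to $L_nU$ with $X_n$ fixed. These give the terms with $n\notin S$ and $n\in S$, respectively.

Take $U=\sum_k3^kG^{(k)}$. The $G_T$ with $T\supset S$ are orthogonal given $X_S$, so the claim yields
\[
\E G^4\le81^d\Big((\E G^2)^2+\sum_{S\neq\emptyset}\E(L_SG)^4\Big).
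\]
Finish with $(\E G^2)^2\le(\E|G|)^{4/3}(\E G^4)^{2/3}$ and Young's inequality.
\end{proof}

\subsubsection{Step 3: Light tails exclude large differences}

\begin{lemma}\label{core}
Let $G=g(X)$ be regular and negligible, and converge in law to a light variable $Z$. Then $\sum_i\E(\Delta_iG)^4\to0$ and $\|\mb H(G)\|\toP0$.
\end{lemma}

\begin{proof}
Put $J_k=\sum_{|S|=k}\E(L_SG)^4$. Since $\sum_i\E(\Delta_iG)^4\le16J_1$, the first assertion follows if $J_k\to0$ for all $1\le k\le d$. Suppose not. Take the largest $k$ for which this fails, and pass to a subsequence on which $J_k$ is bounded away from zero. We shall show that $\|Z\|_r\ge cr/\log r$ for all $r\ge3$. In this part of the proof $|S|=k$, and the positive constants $c,c_1,c_2,c_3,\eta$ do not depend on $n$ or $r$.

\emph{Locating the large differences.} Let $u_S=\E[|L_SG|\mid X_S]$. Apply Lemma \ref{four} to $L_SG$ with $X_S$ fixed, and sum over $S$:
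\[
J_k\le C\sum_S\E u_S^4+C\sum_{j>k}J_j=C\sum_S\E u_S^4+o(1).
\]
The sum $\sum_S\E u_S^2$ is bounded by \eqref{square}, and $u^4\le16(u-\eta)_+^4+4\eta^2u^2$ for $u\geq 0$. So for a small $\eta$ and all large $n$, the weights $\omega_S=\E(u_S-\eta)_+^4$ satisfy $\Omega=\sum_S\omega_S\ge c_1$.

Applying \eqref{square} to $L_iG$ with $X_i$ fixed (this is not needed if $k=1$) gives
\begin{equation}\label{spread}
\max_i\sum_{S\ni i}\omega_S\le C\max_i\E(L_iG)^4\to0 .
\end{equation}
The convergence holds because $G$ is negligible and bounded in $L^8$.

\emph{Distributing them among blocks.} Fix $r\ge3$ and put $m=\lfloor r/\log r\rfloor$. Assign the indices independently and uniformly to blocks $B_1,\dots,B_m$. The sum $\Omega_a=\sum_{S\subset B_a}\omega_S$ has mean $m^{-k}\Omega$. Its variance is at most $\sum_{S\cap T\ne\emptyset}\omega_S\omega_T$, which is $o(\Omega^2)$ by \eqref{spread}. For large $n$ we can therefore fix a partition with $\Omega_a\ge c_1m^{-d}/2$ for every $a$.

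For $S\subset B_a$ let $U_S=\E[|L_SG|\mid X_{B_a}]$, and let $M_a=\max_{S\subset B_a}U_S$. Since $u_S=\E[U_S\mid X_S]$, the Jensen and Cauchy--Schwarz inequalities and \eqref{square} give
\[
\Omega_a\le\E\Big[I(M_a>\eta)\Big(\sum_{S\subset B_a}U_S^2\Big)^2\Big]\le C\|G\|_8^4\,P(M_a>\eta)^{1/2}.
\]
Hence $P(M_a>\eta)\ge c_2m^{-2d}$, where we may take $c_2\le1$. As $r/m\ge\max(1,\log m)$,
\begin{equation}\label{lower}
\|M_a\|_{r/m}\ge\eta c_2e^{-2d}=c_3 .
\end{equation}

\emph{Adding the blocks.} Put $D_a=g(X^{B_a})-g(X)$ and $Y_a=\E[|D_a|\mid X^*]$. The variable $Y_a$ depends only on $X^*_{B_a}$, so $Y_1,\dots,Y_m$ are independent. Consider the map
\[
\Phi(y)=g(y,X_{B_a^c})-g(X)
\]
with values in the $L^1$ space of the law of $X$. It has degree at most $d$ in $y=(y_i)_{i\in B_a}$, and $Y_a$ is the norm of $\Phi(X^*_{B_a})$. For $S\subset B_a$, the norm of $L_S\Phi(y)$ is the value of $U_S$ at $X_{B_a}=y$. By \eqref{max} and \eqref{lower}, $\|Y_a\|_{r/m}\ge c_3/C$. The arithmetic--geometric mean inequality and independence now give
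\[
\Big\|\sum_aY_a\Big\|_r\ge m\prod_a\|Y_a\|_{r/m}^{1/m}\ge mc_3/C .
\]

On the other hand, $G$ has degree at most $d$ in the $m$ independent variables $X_{B_a}$. Applying \eqref{signs} to these variables,
\[
\E\Big(\sum_aY_a\Big)^r\le\E\Big(\sum_a|D_a|\Big)^r
\le\sum_{\theta\in\{\pm1\}^m}\E\Big|\sum_a\theta_aD_a\Big|^r\le2^m(C\|G\|_r)^r .
\]
Since $m\le r$, letting $n\to\infty$ yields $\|Z\|_r\ge cr/\log r$. This contradicts \eqref{light} and proves the first assertion.

\emph{Second differences.} Write $\mb H=\mb H(G)=(H_{ij})$. Apply \eqref{square} to $\Delta_iG$ with $X_i,X_i^*$ fixed:
\[
\sum_i\E\Big(\sum_jH_{ij}^2\Big)^2\le C\sum_i\E(\Delta_iG)^4\to0 .
\]
So the largest Euclidean norm of a row of $\mb H$ tends to zero in probability.

Fix $\eta>0$ and $r\ge2$. Work on the event that $\|\mb H\|>\eta$ and every row has norm at most $\eta/\sqrt r$. Let $v$ be a unit eigenvector whose eigenvalue $\lambda$ satisfies $|\lambda|>\eta$. Then $|v_i|=|(\mb Hv)_i/\lambda|\le r^{-1/2}$. For random signs $\theta$, the function $\phi=\prod_i(1+\sqrt r\,v_i\theta_i)$ is nonnegative, and
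\[
\E_\theta\phi=1,\qquad \E_\theta\phi^2\le e^r,\qquad \E_\theta[\phi\,\theta'\mb H\theta]=r\lambda .
\]
Interpolation gives $\|\phi\|_{r/(r-1)}\le\|\phi\|_2^{2/r}\le e$. By H\"older's inequality, $\E_\theta|\theta'\mb H\theta|^r\ge(r\eta/e)^r$ on this event. Comparison with \eqref{signs} for $k=2$ shows that
\[
\limsup_nP(\|\mb H\|>\eta)\le\Big(\frac{C\|Z\|_r}{r\eta}\Big)^r .
\]
By \eqref{light}, the infimum of the right side over $r$ is zero.
\end{proof}

\subsubsection{Step 4: Completion of the proof}
Gaussian laws are light, so (i) implies (ii). We prove (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v)$\Rightarrow$(ii), and then (ii)$\Rightarrow$(i).

\medskip\noindent\emph{(ii) implies (iii).}
Lemma \ref{prob} shows that $V(F)$ is tight. Every subsequence has a further subsequence on which $F-c_n$ converges to a light law. Along it, apply Lemmas \ref{trunc} and \ref{core} to each coordinate.

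\medskip\noindent\emph{(iii) implies (iv).}
It suffices to treat one coordinate $G$. We regard $V=V(G)$ as a statistic of degree at most $2d$ in the independent pairs $(X_j,X_j^*)$, and show that its own squared differences have a vanishing sum.

Let $(Y,Y^*)$ be an independent copy of $(X,X^*)$, and let $w=(\Delta_iG)_i$. Replace the $j$th pair by $(Y_j,Y_j^*)$. For $i\ne j$ this turns $w_i$ into $w_i-K_{ij}$, where $K_{ij}$ is the second difference for the replacements $X_i\to X_i^*$ and $X_j\to Y_j$. It turns $w_j$ into a number $\tilde w_j$, and the vector $\tilde w$ is a difference of two vectors distributed as $w$. Set $K_{jj}=0$ and $\mb K=(K_{ij})$. The change in $V$ is
\[
2(\mb K'w)_j-\sum_iK_{ij}^2+w_j^2-\tilde w_j^2 .
\]
The sum over $j$ of the squared changes is at most
\begin{equation}\label{second}
16\|\mb K\|^2|w|^2+4\|\mb K\|^2\|\mb K\|_{\rm F}^2+4\sum_jw_j^4+4\sum_j\tilde w_j^4 .
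\end{equation}
The last two terms tend to zero in probability by (iii).

Let $N$ be either the spectral or the Frobenius norm. For a uniformly random set $I$ of indices, let $\mb K_I$ retain only the entries in $I\times I^c$. Then $\E_I\mb K_I=\mb K/4$ and $N(\mb K_I)\le N(\mb K)$. Hence $N(\mb K_I)\ge N(\mb K)/8$ with conditional probability at least $1/8$. For fixed $I$, the matrix $\mb K_I$ has the law of the corresponding part of $\mb H(G)$. Thus
\[
P(N(\mb K)>8t)\le8P(N(\mb H(G))>t).
\]
It follows that $\|\mb K\|\toP0$. Also $\|\mb K\|_{\rm F}$ is tight, because $\|\mb H(G)\|_{\rm F}^2=2V_2(G)$ is tight by both parts of Lemma \ref{prob}. So \eqref{second} tends to zero in probability. By Lemma \ref{prob}, so does $V$ minus its median. The medians are bounded because $V$ is tight.

\medskip\noindent\emph{(iv) implies (v).}
Only negligibility needs proof. Take any indices $i=i_n$. Let $y_0=F$, and obtain $y_1,\dots,y_{q+1}$ by independent resamplings of $X_i$. These vectors are exchangeable. The variable $X_i^*$ enters only one term of $V(F)$, so (iv) gives $|y_0-y_1|^2-|y_0-y_2|^2\toP0$. By exchangeability, the largest and smallest squared distances among the $q+2$ points differ by $o_P(1)$.

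No $q+2$ distinct points of $\mathbb R^q$ are equidistant. By compactness and scaling, that difference is at least a positive constant, depending on $q$, times the largest squared distance. Hence $y_0-y_1\toP0$.

\medskip\noindent\emph{(v) implies (ii).}
Let $G$ be a coordinate of $F-m_n$. By Lemma \ref{prob}, $\limsup_n\E[G]_M^{2r}\le C_rK^r$ for all $M$ and all odd $r$. So $G$ is tight, and each limit $Z$ has all moments. Along a subsequence with limit $Z$, take $\tilde G$ from Lemma \ref{trunc}. Then $P(V(\tilde G)>K+1)\to0$, and $V(\tilde G)$ is bounded in every $L^r$ by \eqref{square}. Therefore
\begin{equation}\label{bounded}
\limsup_n\|V(\tilde G)\|_r\le K+1\quad\text{for every }r .
\end{equation}
By (F3), $\|Z\|_r=O(\sqrt r)$. This holds for each coordinate, so all limit laws of $F-m_n$ are light.

\medskip\noindent\emph{(ii) implies (i).}
By the Cram\'er--Wold device and Lemma \ref{trunc}, it suffices to show that the variable $Z$ in Lemma \ref{core} is Gaussian. We use a discrete version of the characteristic function argument of \cite{NO}.

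Put $U=\sum_{k\ge1}G^{(k)}/k$. Then $\|\Delta_iU\|_2\le\|\Delta_iG\|_2$, and $\|U\|_r\le C\|G\|_r$ by \eqref{signs}. So both $G+U$ and $G-U$ satisfy (ii), and hence (iv). The variable
\[
T=\tfrac12\sum_i\Delta_iG\,\Delta_iU=\tfrac18\big(V(G+U)-V(G-U)\big)
\]
is bounded in $L^2$, so $\E|T-\E T|\to0$. Since $\sum_iL_iU=G-\E G$, every bounded $\Psi$ satisfies
\[
\E[(G-\E G)\Psi]=\tfrac12\sum_i\E[\Delta_iU\,\Delta_i\Psi].
\]
The choice $\Psi=G$ gives $\E T=\Var\,G$. The choice $\Psi=e^{{\rm i}tG}$ and Taylor's formula give
\[
\big|\E[(G-\E G)e^{{\rm i}tG}]-{\rm i}t\,\E[Te^{{\rm i}tG}]\big|
\le t^2\big(\E V(U)\big)^{1/2}\Big(\sum_i\E(\Delta_iG)^4\Big)^{1/2}\to0 .
\]
Thus the characteristic function $\varphi$ of $Z-\E Z$ solves $\varphi'(t)=-t\,\Var(Z)\varphi(t)$, and $Z$ is Gaussian.

\medskip\noindent\emph{The covariance.}
Keep this $G$. We claim that $V_k(G)-\E V_k(G)\toP0$ for each $k$. The statistic $V_k(G)$ has degree at most $2d$ in the pairs $(X_j,X_j^*)$. By \eqref{square}, $\max_j\E V_k(L_jG)\to0$. So $V_k(G)$ is close in $L^1$, uniformly in $j$, to $V_k(\E_jG)$, which does not involve the $j$th pair. Hence $V_k(G)$ is negligible.

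For $k\ge2$ and a set $I$, let $V_{k,I}$ be the part of $V_k(G)$ coming from sets with $|S\cap I|=1$. Fix $X_I,X_I^*$ and apply \eqref{square}, with order $k-1$, to the vector $(\Delta_iG)_{i\in I}$. This gives $\|V_{k,I}\|_r\le C\|V(G)\|_r$ for $r\ge1$. The average of $V_{k,I}$ over all $I$ is $k2^{-k}V_k(G)$, so $\|V_k(G)\|_r\le C\|V(G)\|_r$.

Since $G$ is regular and satisfies (v), it obeys \eqref{bounded}. Every limit law of $V_k(G)$ therefore has bounded support. By (ii)$\Rightarrow$(i) it is also Gaussian, so it is a point mass. As $V_k(G)$ is bounded in $L^2$, the claim follows.

Now $\E(\Delta_SG)^2=2^{|S|}\sum_{T\supset S}\E G_T^2$ gives the iterated jackknife identity (compare \cite{Ho})
\[
\sum_{k=1}^d(-1)^{k+1}2^{-k}\E V_k(G)=\Var\,G .
\]
Apply this to the regular approximations of linear combinations of the coordinates of $F-m_n$. Along any subsequence on which $F-m_n$ converges, the left side of \eqref{cov} converges in probability to the limiting covariance matrix. The Gaussian limit is centered, since its coordinates have median zero. Tightness then gives the stated equivalence, and Theorem \ref{main} is proved.

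\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{yin}]
Fix $l$ and use \eqref{diff}. We have $\E(\Delta_iQ)^2=O(1)$ uniformly in $i$, so $n^{-1/2}Q$ is negligible and $V(n^{-1/2}Q)$ is tight.

Split each $\delta_i$ at level $n^{1/8}$. The part of $\mb D\mb A^0\mb D$ in which both factors are below this level has spectral norm $O(n^{1/4})$. The remainder has expected squared Frobenius norm $O(n^{3/4})$, by (a) and (c). Hence $\|\mb H(Q)\|=o_P(\sqrt n)$.

The variables $\delta_i(\mb A^0\bs\varepsilon)_i$ have bounded fourth moments, so their maximum is $O_P(n^{1/4})$. Condition (iii) thus reduces to $\max_i|a_{ii}(\varepsilon_i^2-\varepsilon_i^{*2})|=o_P(\sqrt n)$. By independence, and because $\E\varepsilon_i^{*2}=1$, this is equivalent to \eqref{lind}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dan}]
By Corollary \ref{joint} we may treat one form $Q$, provided we check negligibility. We first prove normality of the decoupled form $B=\bs\varepsilon'\mb A\bs\varepsilon^*$, and then transfer it to $Q$ through condition (ii).

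The function $\ell(x)=\E\varepsilon_1^2I(|\varepsilon_1|\le x)$ is slowly varying, all moments of order below two are finite, and
\begin{equation}\label{kar}
\E|\varepsilon_1|I(|\varepsilon_1|>x)=o(\ell(x)/x);
\end{equation}
see \cite[XVII.5]{Fe}. Define a norm on $\mathbb R^n$ by $N(w)=\E|w'\bs\varepsilon|$. The Marcinkiewicz--Zygmund inequality gives $N(w)\asymp\E(\sum_iw_i^2\varepsilon_i^2)^{1/2}$. Using Jensen's inequality from below, and moments of order close to two from above,
\[
c|w|\le N(w)\le n^{o(1)}|w| .
\]

Suppose $w$ is nonrandom, $\max_i|w_i|\to0$ and $N(w)=O(1)$. Then $\sum_i\min(w_i^2\varepsilon_i^2,1)$ is tight. Its variance is at most its mean, so the mean is bounded. With \eqref{kar} this gives, for some $\eta_n\to0$,
\begin{equation}\label{weights}
\sum_{i:w_i\neq0}w_i^2\ell(1/|w_i|)=O(1),\qquad \sum_i\E|w_i\varepsilon_i|I(|w_i\varepsilon_i|>\eta_n)\to0 .
\end{equation}
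If moreover $N(w)\to1$, truncation and Lindeberg's theorem give $w'\bs\varepsilon\Rightarrow N(0,\pi/2)$.

Scale $\mb A$ so that $\E|B|=\E N(\mb A\bs\varepsilon)=1$. Let $a_i$ be its columns and $s_i=N(a_i)$. The Marcinkiewicz--Zygmund and Jensen inequalities give
\[
1\ge c\,\E\Big(\sum_i\varepsilon_i^2(a_i'\bs\varepsilon^*)^2\Big)^{1/2}\ge c\,\E\Big(\sum_i\varepsilon_i^2s_i^2\Big)^{1/2}.
\]
So $N(s)$, $|s|$ and $\|\mb A\|_{\rm F}$ are bounded. Hence $\|\mb A\|=O(n^{-\gamma})$ and $\max_is_i\to0$. In particular $Q$ is negligible, since $\E|\Delta_iQ|=O(s_i)$.

Apply \eqref{weights} to $s$. Let $\bar\varepsilon_i$ be the centered version of $\varepsilon_iI(s_i|\varepsilon_i|\le\eta_n,\ |\varepsilon_i|\le n)$. By \eqref{kar}, \eqref{weights} and $\sum_is_i=O(\sqrt n)$, we have $\E N(\mb A(\bs\varepsilon-\bar{\bs\varepsilon}))\to0$. Also
\[
\E\bar\varepsilon_i^2\le n^{o(1)},\qquad s_i|\bar\varepsilon_i|\le2\eta_n,\qquad \sum_is_i^2\E\bar\varepsilon_i^2=O(1).
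\]
It follows that
\[
\sum_j\E(\mb A\bar{\bs\varepsilon})_j^4\le n^{o(1)}\|\mb A\|^2\|\mb A\|_{\rm F}^2+\sum_i|a_i|^4\E\bar\varepsilon_i^4\to0 .
\]

We now use an inequality of Klein and Rio \cite{KR}. If $Y$ is the supremum of a countable family of sums $\sum_i\psi_i(\bar\varepsilon_i)$, whose terms are centered and bounded in absolute value by $b$, then $\Var\,Y$ is at most $2b\,\E Y$ plus the supremum of the variances of the sums. Write $N(\mb A\bar{\bs\varepsilon})=\sup_z\sum_i(a_i'z)\bar\varepsilon_i$, with $z$ in a countable dense subset of the dual unit ball of $N$. There $|a_i'z|\le s_i$ and $|z|\le n^{o(1)}$. Thus
\[
\Var\,N(\mb A\bar{\bs\varepsilon})\le O(\eta_n)+n^{o(1)}\|\mb A\|^2\to0 .
\]
So $w=\mb A\bs\varepsilon$ satisfies $\max_j|w_j|\toP0$ and $N(w)\toP1$. Conditioning on $\bs\varepsilon$ gives $B\Rightarrow N(0,\pi/2)$. The limit has first absolute moment $1=\E|B|$, so $B$ is uniformly integrable.

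The decoupling theorem \cite{dlP} gives, with an absolute constant $C$,
\[
C^{-1}P(|B|>Ct)\le P(|Q|>t)\le CP(C|B|>t).
\]
Hence $Q$ is uniformly integrable, $\E|Q|\asymp1$, and every limit law of $Q$ is centered and sub-Gaussian. By Theorem \ref{main} every such law is Gaussian. Therefore $Q/\E|Q|\Rightarrow N(0,\pi/2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tree}]
By Lemma \ref{trunc} we may assume that the coordinates of $F$ are regular. We may also assume $k_n\le n$. We use the increment argument of Jones \cite{Jo}. After $t$ variables have been revealed, let $F^t$ be the resulting function of the others, and put
\[
\iota_t=\max_i\|L_iF^t\|_2^2,\qquad \Lambda_t=\sum_T2^{-|T|}\|F^t_T\|_2^2 .
\]
Reveal next the first unrevealed variable attaining $\iota_t$. Revealing $X_i$ doubles, on average, the contribution of the sets containing $i$. Hence $\E\Lambda_{t+1}\ge\E\Lambda_t+2^{-d}\E\iota_t$. Since $\E\Lambda_t\le\E|F|^2$, there is a nonrandom $t_n<k_n$ with $\E\iota_{t_n}\to0$. Stop at time $t_n$, and let $\nu_n$ be the conditional law of $F$.

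Let $Z$ be the limit of $F$. The mean measures of the $\nu_n$ converge to the law of $Z$. So every subsequence has a further one on which $(\nu_n,\iota_{t_n})\Rightarrow(\nu,0)$, where $\nu$ is a random probability measure whose mean is the law of $Z$. By the portmanteau theorem, every measure in the support of the law of $\nu$ is the limit law of a negligible sequence of degree at most $d$.

Markov's inequality gives
\[
P\Big(\int|z|^r\,d\nu>2^r\E|Z|^r\Big)\le2^{-r}.
\]
Apply the Borel--Cantelli lemma along a sequence $r_j\ge j$ realizing \eqref{light}. It shows that $\nu$ is almost surely light. By Theorem \ref{main}, $\nu$ is almost surely Gaussian, which proves the corollary.
\end{proof}

\section{Conclusion and further discussion}
For negligible statistics of bounded degree, joint asymptotic normality has been characterized without assumptions on moments, coefficients or the common distribution of the variables. Every non-Gaussian limit satisfies $\|Z\|_r\ge cr/\log r$ for some $c>0$ and all large $r$, and this order is attained. A tail estimate with poor constants can therefore prove a central limit theorem, as in Corollary \ref{dan}.

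The results are qualitative, and they keep $d$ and $q$ fixed. We have not obtained rates of convergence. Without negligibility, Corollary \ref{tree} describes the conditional laws, but it does not decide which of the resulting mixtures are themselves Gaussian.

\end{document}
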